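\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sonc}{\mathrm{sonc}}

\title{The dual SONC cone via point evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a finite set $\cA \subseteq \N_0^n$, Dressler, Naumann and Theobald
described the dual of the cone of sums of non-negative circuit polynomials
supported on $\cA$ by relative entropy inequalities. We give a short,
self-contained proof of their theorem. One inclusion is an evaluation at
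a single point, and the other is a single application of the
arithmetic-geometric inequality.
\end{abstract}

\maketitle

\section{Introduction}

The arithmetic-geometric inequality is a classical source of non-negative
polynomials (see \cite{reznick-1989}). Two certificates of non-negativity
used in optimization are built on it: the sums of non-negative circuit
polynomials (SONC) of Iliman and de Wolff \cite{iliman-dewolff}, and the
sums of arithmetic-geometric exponentials (SAGE) of Chandrasekaran and
Shah \cite{chandrasekaran-shah}. The summands are usually recognized
through a non-negativity criterion, stated in terms of the circuit number
in the first setting and of the relative entropy function in the second.

Throughout, $\cA \subseteq \N_0^n$ is finite and non-empty, and the points
of $(2\N_0)^n$ are called \emph{even}. We use the notation of \cite{dnt}.
For $k \ge 2$, the set $I_k(\cA)$ consists of the \emph{circuits}, that is,
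the tuples $(\alpha(1), \ldots, \alpha(k), \beta) \in \cA^{k+1}$ in which
$\alpha(1), \ldots, \alpha(k)$ are even and affinely independent and
$\beta$ lies in the relative interior of their convex hull. There are no
such tuples for $k > n+1$. The set $I_1(\cA)$ consists of the $1$-tuples
$(\alpha)$ with $\alpha \in \cA$ even. Given a tuple $A$ of either kind,
write $P_{n,A}$ for the cone of polynomials that are non-negative on $\R^n$
and have all their exponents in $A$.

\begin{definition}
The \emph{SONC cone} of $\cA$ is
\[
  C_{\sonc}(\cA) \ = \ \sum_{k=1}^{n+1} \ \sum_{A \in I_k(\cA)} P_{n,A} \, .
\]
\end{definition}

A vector $v \in \R^{\cA}$ acts on $f = \sum_{\alpha \in \cA} c_\alpha x^\alpha$
by $v(f) = \sum_{\alpha \in \cA} c_\alpha v_\alpha$, and the dual cone
$(C_{\sonc}(\cA))^*$ consists of the vectors that are non-negative on
$C_{\sonc}(\cA)$. Dressler, Naumann and Theobald \cite[Theorem~3.1]{dnt}
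determined this cone. Their result is restated as Theorem~\ref{th:dual}
below, and we give a new proof of it.

The original proof starts from the relative entropy criterion. It then
passes through the dual of the exponential cone, the duals of sums and
intersections of cones, and a lifting. The simplest complete proof that we
know of is due to Katth\"an, Naumann and Theobald \cite{knt}, who treat a
more general class of cones (see also \cite{dhnw}). Specialized to one
circuit, with $\mu$ denoting the barycentric coordinates of $\beta$, it has
three stages:
\begin{enumerate}
\item[(a)] characterize $P_{n,A}$ by the circuit number
  (\cite{iliman-dewolff}, \cite[Theorem~2.8]{knt});
\item[(b)] dualize this characterization to
  $|v_\beta| \le \prod_j v_{\alpha(j)}^{\mu_j}$, with a continuity argument
  for vanishing coordinates \cite[Lemma~3.6]{knt};
\item[(c)] show that this inequality is equivalent to the relative entropy
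  inequalities \cite[Proposition~3.9]{knt}.
\end{enumerate}
Papp \cite{papp} obtains (b) from (a) by quoting the dual of the generalized
power cone.

The purpose of this note is to show that the theorem needs no
characterization of $P_{n,A}$ and no intermediate description of its dual.
After exponentiation, the relative entropy inequalities exhibit a point $z$
and a number $\lambda > 0$ with $v(f) \ge \lambda f(z)$ for all
$f \in P_{n,A}$. So the non-negativity of $f$ can be used as it stands. For
the converse, we solve all but one of the $k$ inequalities as linear
equations, and one test polynomial certifies the remaining inequality. If
the inequality left out belongs to the smallest $v_{\alpha(j)}$, the same
step also takes care of vanishing coordinates. The argument involves no
duality or separation theorem and no closure of a cone, and it treats even
and non-even $\beta$ together. The ideas that it takes from earlier work are
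listed in Remark~\ref{re:credit}.

Section~\ref{se:circuits} proves three elementary facts on circuits.
Section~\ref{se:dual} contains the proof of the theorem, followed by an
illustration for univariate quartics.

\section{Circuits and the arithmetic-geometric inequality}\label{se:circuits}

Apart from linear algebra, the only result that we use without proof is the
weighted arithmetic-geometric inequality \cite[Section~2.5]{hlp}: if
$\mu_1, \ldots, \mu_k > 0$ have sum $1$, then
$\sum_j \mu_j t_j \ge \prod_j t_j^{\mu_j}$ for all $t_1, \ldots, t_k \ge 0$.

Let $k \ge 2$ and $A = (\alpha(1), \ldots, \alpha(k), \beta) \in I_k(\cA)$.
Put $a_j = \alpha(j) - \beta$. The barycentric coordinates
$\mu_1, \ldots, \mu_k$ of $\beta$ are positive and satisfy
\begin{equation}\label{eq:bary}
  \sum_{j=1}^k \mu_j \ = \ 1, \qquad \sum_{j=1}^k \mu_j a_j \ = \ 0 .
\end{equation}
The following facts are standard. For (2) and (3), compare
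\cite{reznick-1978} and \cite{reznick-1989}, respectively.

\begin{lemma}\label{le:basic}
In this situation, the following statements hold.
\begin{enumerate}
\item The vectors $a_2, \ldots, a_k$ are linearly independent.
\item If $f = \sum_j c_j x^{\alpha(j)} + \delta x^\beta \in P_{n,A}$, then
  $c_1, \ldots, c_k \ge 0$.
\item If $w_1, \ldots, w_k > 0$ and $b \in \R$ satisfy
  $\prod_j w_j^{\mu_j} = |b|$, then $P_{n,A}$ contains
  \[
    g \ = \ \sum_{j=1}^k \mu_j \frac{x^{\alpha(j)}}{w_j} - \frac{x^\beta}{b} \, .
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $\mu_1 \neq 0$, the point $\beta$ is not in the affine hull of the
affinely independent points $\alpha(2), \ldots, \alpha(k)$.

(2) By symmetry, it suffices to treat $c_1$. Choose $u \in \R^n$ with
$a_j^T u = -1$ for $j \ge 2$. Then $a_1^T u > 0$ by \eqref{eq:bary}. At
$x = (s^{u_1}, \ldots, s^{u_n})$ with $s > 0$ we have
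$0 \le f(x)/x^\beta = c_1 s^{a_1^T u} + (c_2 + \cdots + c_k)/s + \delta$.
Now let $s \to \infty$.

(3) Apply the arithmetic-geometric inequality to the non-negative numbers
$t_j = x^{\alpha(j)}/w_j$, for which $\prod_j t_j^{\mu_j} = |x^\beta/b|$.
\end{proof}

\begin{example}
For $A = ((0,0),(2,4),(4,2),(2,2))$ and $w_1 = w_2 = w_3 = b = 1$, we get the
Motzkin polynomial $3g = 1 + x_1^2x_2^4 + x_1^4x_2^2 - 3x_1^2x_2^2$.
\end{example}

\section{The dual cone}\label{se:dual}

As usual, $0 \log \frac{0}{t} = 0$ for $t \ge 0$, and
$t \log \frac{t}{0} = \infty$ for $t > 0$.

\begin{thm}[Dressler, Naumann, Theobald \cite{dnt}]\label{th:dual}
A vector $v \in \R^{\cA}$ belongs to $(C_{\sonc}(\cA))^*$ if and only if
$v_\alpha \ge 0$ for all even $\alpha \in \cA$ and, for every $k \ge 2$ and
every $(\alpha(1), \ldots, \alpha(k), \beta) \in I_k(\cA)$, there are
$v^* \ge |v_\beta|$ and $\tau \in \R^n$ with
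\begin{equation}\label{eq:entropy}
  v^* \log \frac{v^*}{v_{\alpha(j)}} \ \le \ (\beta - \alpha(j))^T \tau ,
  \qquad 1 \le j \le k .
\end{equation}
\end{thm}

The description for polynomials of degree at most $d$ in
\cite[Corollary~3.2]{dnt} is the case
$\cA = \{\alpha \in \N_0^n : |\alpha| \le d\}$. We first consider one circuit.

\begin{lemma}\label{le:circuit}
Let $k \ge 2$ and $A = (\alpha(1), \ldots, \alpha(k), \beta) \in I_k(\cA)$,
and let $v \in \R^{\cA}$ satisfy $v_\alpha \ge 0$ for all even
$\alpha \in \cA$. Then $v$ is non-negative on $P_{n,A}$ if and only if
\eqref{eq:entropy} holds for some $v^* \ge |v_\beta|$ and $\tau \in \R^n$.
\end{lemma}

\begin{proof}
If $v_\beta = 0$, then both conditions hold, the first by
Lemma~\ref{le:basic}(2) and the second with $v^* = 0$, $\tau = 0$. So let
$v_\beta \neq 0$.

\smallskip
\emph{Suppose that \eqref{eq:entropy} holds.} Since $v^* > 0$, all
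$v_{\alpha(j)}$ are positive. Put $z_i = \pm e^{\tau_i/v^*}$, with signs
chosen so that $\lambda := v_\beta / z^\beta$ is positive. This is possible
because $v_\beta < 0$ occurs only if some $\beta_i$ is odd. Dividing
\eqref{eq:entropy} by $v^*$ and exponentiating gives
\[
  v_{\alpha(j)} \ \ge \ v^* \frac{z^{\alpha(j)}}{|z^\beta|}
  \ \ge \ \lambda z^{\alpha(j)} ,
  \qquad \text{while} \qquad v_\beta \ = \ \lambda z^\beta .
\]
By Lemma~\ref{le:basic}(2), every $f \in P_{n,A}$ therefore satisfies
$v(f) \ge \lambda f(z) \ge 0$.

\smallskip
\emph{Suppose that $v$ is non-negative on $P_{n,A}$.} Number the $\alpha(j)$
so that $v_{\alpha(1)}$ is the smallest of the $v_{\alpha(j)}$. By
Lemma~\ref{le:basic}(1), we can choose $y \in \R^n$ such that the positive
numbers
\[
  w_j \ := \ |v_\beta| \, e^{a_j^T y}, \qquad 1 \le j \le k,
\]
satisfy $w_j = v_{\alpha(j)}$ for all $j \ge 2$ with $v_{\alpha(j)} > 0$.
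In particular, $v_{\alpha(j)} \le w_j$ for all $j \ge 2$. By \eqref{eq:bary},
$\prod_j w_j^{\mu_j} = |v_\beta|$. So the polynomial $g$ of
Lemma~\ref{le:basic}(3), with $b = v_\beta$, gives
\[
  0 \ \le \ v(g)
  \ = \ \sum_{j=1}^k \mu_j \Big( \frac{v_{\alpha(j)}}{w_j} - 1 \Big)
  \ \le \ \mu_1 \Big( \frac{v_{\alpha(1)}}{w_1} - 1 \Big) .
\]
Thus $v_{\alpha(1)} \ge w_1 > 0$. By minimality, all $v_{\alpha(j)}$ are
positive, and hence $v_{\alpha(j)} \ge w_j$ for every $j$. Taking logarithms
yields \eqref{eq:entropy} with $v^* = |v_\beta|$ and $\tau = |v_\beta| \, y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
A linear form is non-negative on a sum of cones exactly when it is
non-negative on each summand. For $A = (\alpha) \in I_1(\cA)$, the summand
$P_{n,A} = \{c x^\alpha : c \ge 0\}$ gives the condition $v_\alpha \ge 0$.
Given these conditions, Lemma~\ref{le:circuit} covers all other summands.
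\end{proof}

\begin{rem}\label{re:credit}
The reading of $\tau/v^*$ as the logarithm of a point is not new. It is used
in \cite[Lemma~4.1]{dnt} to check that point evaluations satisfy
\eqref{eq:entropy}, and by Murray, Chandrasekaran and Wierman
\cite[Section~3.2]{mcw} to recover solutions from SAGE relaxations. In both
places it is applied after the dual cone has been computed, whereas here it
serves to compute that cone.

The polynomial $g$ is a rescaled agiform in the sense of Reznick
\cite{reznick-1989}. A test polynomial of the same shape, with
$v_{\alpha(j)}$ in place of $w_j$, appears in the proof of
\cite[Lemma~3.6]{knt}. Normalizing a circuit polynomial by rescaling the
variables, which amounts to a linear system in logarithmic coordinates, is
familiar from \cite{forsgard-dewolff,heuer-dewolff,iliman-dewolff}.
\end{rem}

The quantifier-free description from stage (b) in the Introduction was not
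needed above, but it can be read off from the proof.

\begin{cor}[\cite{knt,papp}]\label{co:mean}
Theorem~\ref{th:dual} remains true if, for each circuit, the existence of
$v^*$ and $\tau$ is replaced by the inequality
$|v_\beta| \le \prod_j v_{\alpha(j)}^{\mu_j}$.
\end{cor}

\begin{proof}
Assume $v_\alpha \ge 0$ for all even $\alpha$. If $v_\beta = 0$, both
conditions hold. If $v_\beta \neq 0$, each of them forces all $v_{\alpha(j)}$
to be positive. In that case the numbers $w_j$ constructed in the proof of
Lemma~\ref{le:circuit} satisfy $w_j = v_{\alpha(j)}$ for $j \ge 2$ and
$\prod_j w_j^{\mu_j} = |v_\beta|$. So the inequality says that
$v_{\alpha(1)} \ge w_1$. By that proof, this is equivalent to the existence
of $v^*$ and $\tau$.
\end{proof}

\subsection*{An illustration for univariate quartics}

For the circuit $A = (0,4,1)$, both halves of the proof are visible in one
identity. Let $v_0 > 0$ and $v_1 \neq 0$, and put $z = v_1/v_0$. Every
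polynomial $f = f_0 + f_1 x + f_4 x^4$ satisfies
\[
  v(f) \ = \ v_0 \, f(z) + f_4 \Big( v_4 - \frac{v_1^4}{v_0^3} \Big) .
\]
If $v_1^4 \le v_0^3 v_4$, then both terms are non-negative for all
$f \in P_{1,A}$. Conversely, the non-negative polynomial
\[
  x^4 - 4z^3 x + 3z^4 \ = \ (x-z)^2 \big( (x+z)^2 + 2z^2 \big)
\]
vanishes at $z$, so $v$ takes the value $v_4 - v_1^4/v_0^3$ on it.

Up to the order of the $\alpha(j)$, the set $\cA = \{0, \ldots, 4\}$ has five
circuits. By Corollary~\ref{co:mean}, its dual SONC cone is given by
$v_0, v_2, v_4 \ge 0$ and
\[
  v_1^2 \le v_0 v_2, \quad v_1^4 \le v_0^3 v_4, \quad v_2^2 \le v_0 v_4, \quad
  v_3^4 \le v_0 v_4^3, \quad v_3^2 \le v_2 v_4 ,
\]
in agreement with \cite[Section~3]{dnt}.

\section{Final remarks and an open question}

The evaluation argument in Lemma~\ref{le:circuit} uses the geometry of the
circuit only to know that $c_1, \ldots, c_k \ge 0$. The converse relies on
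affine independence in order to find $\tau$ from linear equations. For this
reason, our proof does not replace the more general results of \cite{knt},
which allow affinely dependent exponents.

For non-negativity on a convex set, the analogous dual cones have been
computed by conic duality in \cite{mcw}, and Murray, Naumann and Theobald
\cite{mnt} have introduced sublinear circuits for that setting. We do not know
whether the auxiliary vector can be found as directly for a sublinear circuit
as it is here.

\end{document}
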